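# Lower Bounds for Characterising and Testing Bayesian Network Models under Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection can leave equality constraints in a categorical Bayesian network (BN) model that are neither conditional-independence (CI) nor factorisation constraints. Armen and Evans computed one, of degree 8, and proposed using such constraints to learn causal structure. In this work, three limits to that programme are proved for networks without hidden variables. First, for every choice of parent sets of the selection nodes, the worst-case degree needed to define the Zariski closure of the model near a generic point is found exactly. For one selection node whose parents have $k$ joint values, it is $k2^k$. Second, in a five-node network attaining this degree, more than $4^k$ observations are needed to reject the model at most small random perturbations of a particular table with $4k^2$ cells, when $k$ is large. The base 4 is optimal for such perturbations. Finally, two binary networks with in-degree two and $m$ selection nodes are constructed that disagree on the direction of an edge. They can be told apart at almost every parameter value, but this takes exponentially many observations in $m$ throughout a cube of parameters whose side does not depend on $m$.

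## 1. Introduction

Whether an individual appears in a data set often depends on the quantities being studied. The data then follow the population distribution conditioned on fixed values of some *selection variables*, and independences that hold in the population may be lost. They can still leave a trace, as the next example shows.

**Example 1.** An exposure $O_1$ affects an outcome $O_3$ only through a mediator $O_2$, so that $O_1\to O_2\to O_3$. All three are parents of a diagnosis $O_4$. Patients enter a registry at unknown rates that depend on the diagnosis alone, so that $O_4\to S$. In the registry, $O_1$ and $O_3$ are typically dependent given $O_2$. However, some reweighting of the diagnoses must remove the dependence at every level of $O_2$ at once. When $O_2$ has as many levels as $O_4$, most distributions admit no such reweighting.

The CI constraints that survive selection are described by maximal ancestral graphs (MAGs; Richardson and Spirtes, 2002). Lauritzen (1999) obtained every hierarchical model by selection, so there are also factorisation constraints. Evans and Didelez (2015) used reweighting equations like those of Example 1 to recover the population distribution generically. Armen and Evans (2018) reduced the characterisation problem in several ways and computed the constraint of Example 1 for binary variables. It has degree 8 and 218 terms. Their eventual aim was to use such constraints to learn causal relationships that CI tests cannot reveal. More recently, Carey et al. (2025) characterised interventional equivalence under marginalisation and selection, and gave sufficient conditions for observational equivalence. We know of no earlier general bounds on the degree of these constraints, or on the sample size needed to detect their violation.

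In this work, both are studied for categorical variables, none of them hidden.

Suppose that the parent sets of the selection nodes generate a hierarchical model of dimension $d\ge1$ and degree $D$. Then constraints of degree at most $(d+1)2^{d+1}D$ define the Zariski closure of the model near a generic point (Theorem 2). For some network with those parent sets, constraints exist and none has smaller degree (Theorem 1). With binary variables and one selection node, this least degree can be doubly exponential in the number of variables.

A hypersurface of high degree can also pass very close to nearly every point of a region, and this has a statistical cost. When $O_2$ and $O_4$ in Example 1 have $k$ levels, the cost of rejecting the model at a typical small perturbation of a suitable table is $4^k$ observations, up to polynomial factors (Theorems 3 and 4). With many selection nodes, an exponential cost arises in sparse binary networks, in the task of orienting one edge (Theorem 5).

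Geometric obstacles to causal learning are known in the absence of selection. Uhler et al. (2013) showed that many Gaussian BN distributions lie close to some CI hypersurface, which harms methods based on CI tests. Evans (2020) showed that models which are tangent where they meet are hard to separate near those points. Theorem 5 applies to every procedure, and to every parameter in a cube of fixed side on which an unbiased sample of bounded size would suffice.

Several proof ideas are borrowed. Theorem 1 follows the classical computation of the degree of a resultant (Gelfand et al., 1994). Theorems 3 and 4 use the smoothed analysis of Spielman and Teng (2004), and the second-moment argument is modelled on random number partitioning (Karmarkar et al., 1986). Theorem 5 uses the stability of a covering by overlapping contractions, which is the mechanism behind the blenders of Bonatti and Díaz (1996). The proofs are collected in the appendix.

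## 2. Background

The notation largely follows Armen and Evans (2018). Let $\mathcal G$ be a directed acyclic graph (DAG) over observed categorical variables $\mathbf O$ and selection variables $\mathbf S=\{S_1,\dots,S_l\}$. Its BN model $\mathbf{BNM}(\mathcal G)$ consists of the products of conditional distributions of the nodes given their parents. The *model under selection* $\mathbf M(\mathcal G)$ consists of the resulting distributions of $\mathbf O$ given $\mathbf S=\hat{\mathbf s}$.

The selection nodes may be taken to be sinks (Armen and Evans, 2018, Lemma 3), and to be binary with selected value 1. If $\mathbf F_j$ is the set of parents of $S_j$, the members of $\mathbf M(\mathcal G)$ are then
$$p(\mathbf o)\propto q(\mathbf o)\prod_j\phi_j(\mathbf f_j),\qquad Q\in\mathbf{BNM}(\mathcal G_{\mathbf O}),\quad 0\le\phi_j\le1,$$
where $\mathcal G_{\mathbf O}$ is the induced subgraph over $\mathbf O$. The positive members are dense in $\mathbf M(\mathcal G)$.

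The *hierarchical model* generated by some sets of variables consists of the normalised products of nonnegative functions of those sets. The *factorisation constraints* of $\mathcal G$ are the constraints of the hierarchical model generated by the observed parts of its families, a family being a node together with its parents.

Let $N$ be the number of values of $\mathbf O$. A *table* is a vector $u$ indexed by these values, and $P_u$ is the normalisation of a positive table $u$. A *constraint* of a model is a nonzero homogeneous real polynomial that vanishes on it. Homogeneity costs nothing, since probabilities sum to one. The common zero set in $\mathbb C^N$ of the constraints of $\mathbf M(\mathcal G)$ is denoted by $V(\mathcal G)$. It is the Zariski closure of the cone over the model, and it is irreducible because that cone has a polynomial parametrisation.

A test of a model uses $n$ independent observations. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every member of the model. Its *power* at $P$ is its probability of rejecting under $P$. Sample sizes always count selected individuals.

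## 3. Results

We begin with the quantity that governs the degree of the constraints.

**Definition 1 (Selection pattern).** The *selection pattern* of $\mathcal G$ is the list $\mathbf F_1,\dots,\mathbf F_l$, together with the domains of the variables in $\mathbf W=\bigcup_j\mathbf F_j$. A *weight* is a function $r(\mathbf w)=\prod_j r_j(\mathbf f_j)$ with all $r_j$ positive. Let $T$ be the projective Zariski closure of the set of weights, with dimension $d$ and degree $D$. Define
$$\Delta=(d+1)\,2^{d+1}D.$$

Thus $T$ is the toric variety of a hierarchical model (Geiger et al., 2006). It is assumed throughout that $d\ge1$. For one selection node whose parents have $k$ joint values, $T=\mathbb P^{k-1}$ and $\Delta=k2^k$. For $l$ selection nodes, each with its own binary parent, $T$ is the Segre variety $(\mathbb P^1)^l$ and $\Delta=(l+1)!\,2^{l+1}$.

The lemma below expresses membership of the model through weights. The product $ur$ is taken cell by cell.

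**Lemma 1.** *Let $u$ be a positive table. Then $P_u\in\mathbf M(\mathcal G)$ if and only if $P_{ur}\in\mathbf{BNM}(\mathcal G_{\mathbf O})$ for some weight $r$.*

The first theorem shows that every pattern can force constraints of degree $\Delta$.

**Theorem 1.** *Fix a selection pattern. Let $\mathcal G$ consist of the selection nodes, a complete DAG over $\mathbf W$, and three further nodes $O_1\to O_2\to O_3$ that are parents of every node in $\mathbf W$. Let $O_1$ and $O_3$ be binary and let $O_2$ have $d+1$ values. Then $V(\mathcal G)$ is a hypersurface of degree exactly $\Delta$. Hence every constraint is a multiple of one irreducible constraint of degree $\Delta$.*

This model has no CI constraints, since those are quadratic. It has no factorisation constraints, since one family equals $\mathbf O$.

**Example 2.** Let $\mathcal E_k$ be the DAG of Example 1, with $O_1,O_3$ binary and $O_2,O_4$ taking $k$ values. It has $4k^2$ cells, and its irreducible constraint has degree $k2^k$. For $k=2$ this is the degree 8 found by Armen and Evans (2018, Example 6).

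If $k=2^j$, each of $O_2$ and $O_4$ can be replaced by a complete DAG over $j$ binary variables without changing the model. This gives $2j+2$ binary observed variables, one selection node, and least degree $2^{2^j+j}$. With twelve observed variables the degree is already $2^{37}$.

According to the next theorem, no DAG with the same pattern is worse, however many variables it has.

**Theorem 2.** *Let $V(\mathcal G)$ have codimension $c$. There exist $c$ constraints of degree at most $\Delta$ whose gradients are linearly independent on a dense open subset of $V(\mathcal G)$. In particular, $V(\mathcal G)$ is an irreducible component of their common zero set.*

For selection on a single binary variable, degree 8 is therefore always enough near a generic point.

High degree does not by itself make a model hard to test, since a test need not evaluate the constraint. Our statistical lower bounds rest on the following standard fact.

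**Lemma 2.** *Let $P$ be positive, and let a model contain $P'$ with $|p'/p-1|\le\varepsilon$ in every cell. Every level-$\alpha$ test of the model has power at most $\alpha+\varepsilon\sqrt n$ at $P$.*

Alternatives very close to a model can always be picked on purpose. To exclude such choices, the alternative is drawn at random.

**Definition 2 (Perturbation).** The *$\tau$-perturbation* of a table $u^\circ$ is obtained by adding independent normal variables, with mean zero and variance $\tau^2$, to its entries.

**Theorem 3.** *For each $k$ there is a table $u^\circ$ for $\mathcal E_k$, with entries in $[1/2,3/2]$, whose $k^{-4}$-perturbation $u$ has the following properties with probability tending to one as $k\to\infty$.*

1. *The entries of $u$ are in $[1/4,2]$, and $P_u$ violates the irreducible constraint of $\mathbf M(\mathcal E_k)$.*
2. *Some $P'\in\mathbf M(\mathcal E_k)$, with selection probabilities in $[1/4,1]$, satisfies $|p'/p_u-1|\le4k^{-3/2}2^{-k}$ in every cell.*

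*In that event, every level-$\alpha$ test of $\mathbf M(\mathcal E_k)$ with $n\le4^k$ has power at most $\alpha+4k^{-3/2}$ at $P_u$.*

The bound holds even for a test designed with knowledge of $P_u$. It involves neither unusually rare cells nor extreme selection. The theorem below gives the matching upper bound.

**Theorem 4.** *Let a model over $N\ge2$ cells have a constraint of degree at most $\delta$. Let $0<\alpha<1$, $\tau>0$, and*
$$n\ge \frac{4\cdot10^4\,N^3\delta^2}{\alpha^3\tau^2}.$$
*There is a level-$\alpha$ test with the following property. For the $\tau$-perturbation $u$ of any table, the probability that $u\in(0,2]^N$ and the power at $P_u$ is below $1-\alpha$ is at most $\alpha$.*

By Theorem 2, one may take $\delta=\Delta$ whenever $\mathbf M(\mathcal G)$ has any constraint. For one selection node, $4^k$ times a polynomial in $N$ and $1/\tau$ is then enough, so the base 4 in Theorem 3 is optimal. In that example $O(k^{16}4^k)$ observations suffice. By contrast, a CI gives $\delta=2$, and a non-saturated hierarchical model has a binomial constraint of degree at most $N$. For those models the sample size is polynomial in $N$ and $1/\tau$.

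We end with sparse binary networks, and with the task of learning a causal direction.

**Definition 3 (The DAGs $\mathcal G_m$ and $\mathcal H_m$).** The observed variables are $A,B,C$ and $X_i,Y_i,W_i$ for $1\le i\le m$, all with values $\pm1$. Both DAGs have the edges
$$B\to X_1\leftarrow C,\qquad X_i\to W_i\leftarrow Y_i,\qquad W_i\to S_i,\qquad X_i\to X_{i+1}\leftarrow Y_i\quad(i<m).$$
In addition, $\mathcal G_m$ has $A\to B\leftarrow C$, whereas $\mathcal H_m$ has $A\to C\leftarrow B$.

Every node has at most two parents, and every selection node has one. A *parameter* $\theta\in(0,1)^{11m+6}$ lists the probabilities that each node, including each selection node, equals 1 given its parents. The selected distribution is denoted by $P_\theta$.

**Theorem 5.**

1. *$\mathcal G_m$ and $\mathcal H_m$ have the same MAG and the same factorisation constraints.*
2. *For almost every parameter $\theta$ of either DAG, $P_\theta$ lies outside the Euclidean closure of the other's model under selection.*
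3. *There are constants $\rho>0$ and $m_0$ such that, for $m\ge m_0$, there is a cube of side $\rho$ in $[1/10,9/10]^{11m+6}$ on which the following holds for every parameter $\theta$ of $\mathcal G_m$. In the population,*
$$\Pr(B=1\mid \mathrm{do}(C=1))-\Pr(B=1\mid \mathrm{do}(C=-1))\ge2/5,$$
$$\Pr(B=1\mid A=1)-\Pr(B=1\mid A=-1)\ge\rho.$$
*Nevertheless, some $P'\in\mathbf M(\mathcal H_m)$ satisfies $|p'/p_\theta-1|\le(4/5)^m$ in every cell.*

Parts 1 and 2 show that non-CI, non-factorisation constraints decide, between these two DAGs, whether $C$ causes $B$ or $B$ causes $C$. Part 3 gives the cost. Suppose that a procedure reports "$C$ causes $B$" with probability at most $\alpha$ whenever $\mathcal H_m$ is true. By Lemma 2, it makes this report with probability at most $\alpha+(4/5)^m\sqrt n$ at every point of the cube. It therefore needs $\Omega((25/16)^m)$ observations to exceed $\alpha$ by a fixed amount. With an unbiased sample, $O(\rho^{-2})$ observations would do, because $\mathcal H_m$ makes $A$ and $B$ independent in the population.

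## 4. Conclusion and future work

The worst-case degree needed to define the Zariski closure of a categorical BN model under selection near a generic point was shown to be $(d+1)2^{d+1}D$. The example of Armen and Evans is the first member of an extremal family. For one selection node, the square of this degree is also the worst-case cost of detecting a violation at a randomly perturbed table, up to polynomial factors. In sparse binary networks with many selection nodes, a generically identified causal direction can require exponentially many observations on a parameter cube of fixed side. Polynomial sample-size guarantees for such directions thus need assumptions beyond bounded in-degree, probabilities bounded away from zero, and randomly perturbed parameters.

Theorem 2 concerns generic points, and does not bound the degrees of inequality constraints or of generators of the whole ideal. The base $25/16$ in Theorem 5 has not been optimised. It also remains open whether a sample cost of order $\Delta^2$ is attained with several selection nodes, where $\Delta$ can grow factorially.

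## Appendix – proofs

**Proof of Lemma 1.**

*Forward direction:* Since $P_u$ is positive, so is every $\phi_j$. Take $r_j=1/\phi_j$.

*Reverse direction:* Take $Q=P_{ur}$ and $\phi_j=(\min r_j)/r_j$. ∎

**Proof of Lemma 2.** The Kullback–Leibler divergence $\mathrm{KL}(P'\,\|\,P)$ is at most $\sum p\,(p'/p-1)^2\le\varepsilon^2$. By additivity and Pinsker's inequality, the laws of the two samples are within $\varepsilon\sqrt n$ in total variation. ∎

Let $T^\circ\subseteq T$ consist of the products $\prod_jr_j$ with nowhere-zero complex factors, scaled to equal 1 at a fixed value of $\mathbf W$. It is a torus, so it is smooth, and it is open and dense in $T$. Its positive points are weights, as is seen by taking absolute values of the factors.

Let $H_1$ and $H_2$ be the hyperplane classes on $\mathbb P^a\times T$. A form of bidegree $(i,j)$ has class $iH_1+jH_2$. We have $H_1^aH_2^d=D$, and the other monomials of degree $a+d$ vanish. Two forms of Bézout's theorem are used (Fulton, 1998, Chapters 2, 8 and 12):

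- Forms that meet in an irreducible variety, transversally at its generic point, give it the product of their classes.
- The number of isolated common zeros of $a+d$ forms is at most the product of their classes.

**Proof of Theorem 1.** The model $\mathbf{BNM}(\mathcal G_{\mathbf O})$ is defined by the independence of $O_1$ and $O_3$ given $O_2$. For each value $z$ of $O_2$, let $U_z(r)$ be the $2\times2$ matrix with entries $\sum_{\mathbf w}u(x,z,y,\mathbf w)r(\mathbf w)$. Put
$$I=\{(u,r)\in\mathbb P^{N-1}\times T:\ \det U_z(r)=0\text{ for all }z\}.$$

Over a chart $r(\mathbf w_0)=1$ of $T$, the entries of the $U_z(r)$ can replace the entries $u(x,z,y,\mathbf w_0)$ as coordinates. The equations then become $d+1$ determinants in disjoint sets of variables, not involving $r$. Hence $I$ is irreducible of dimension $N-2$. The equations are transversal wherever $r\in T^\circ$ and every $U_z(r)$ is nonzero. Each has bidegree $(2,2)$, so $I$ has class $(2H_1+2H_2)^{d+1}$.

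Next we show that the projection of $I$ to $\mathbb P^{N-1}$ is generically injective. Distinct points $r,r'\in T$ are linearly independent vectors, so the linear map $u\mapsto(U_z(r),U_z(r'))_z$ is surjective. The triples $(u,r,r')$ with $r\ne r'$ and $(u,r),(u,r')\in I$ therefore form a set of dimension at most
$$2d+(N-1)-2(d+1)=N-3.$$
Thus a generic point of $I$ is alone in its fibre. The image of $I$ is an irreducible hypersurface $Z$, birational to $I$, and
$$\deg Z=H_1^{N-2}(2H_1+2H_2)^{d+1}=(d+1)2^{d+1}D.$$

By Lemma 1, $V(\mathcal G)$ is contained in the cone over $Z$. Conversely, the point at which $u$ and $r$ are identically 1 is a smooth real point of $I$. The real points of $I$ near it are therefore Zariski dense in $I$. At these points $u$ is positive and $r$ is a weight, so $P_u\in\mathbf M(\mathcal G)$. Hence $V(\mathcal G)$ is the cone over $Z$. ∎

**Proof of Theorem 2.** Write $V=V(\mathcal G)$.

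*Step 1: quadratic equations.* Order $\mathbf O$ topologically and fix a baseline value of each variable. For a node $X$ and a value $\mathbf v$ of its predecessors, let $\mathbf v^\circ$ be obtained by resetting the non-parents of $X$ to baseline. For each non-baseline $x$ and each $\mathbf v\neq\mathbf v^\circ$, form the quadric
$$q(x,\mathbf v)q(\mathbf v^\circ)-q(x,\mathbf v^\circ)q(\mathbf v)$$
in the margins of a table $q$. Call these quadrics $f_1,\dots,f_b$.

On the open set where all the margins $q(\mathbf v)$ are nonzero, the total mass and the ratios $q(x\mid\mathbf v)$ are coordinates. There each quadric is a nowhere-zero multiple of $q(x\mid\mathbf v)-q(x\mid\mathbf v^\circ)$. Their common zero set $B$ in this open set is thus smooth and irreducible, and their differentials are independent along it. The positive points of $B$ are Zariski dense, and are the multiples of the positive members of $\mathbf{BNM}(\mathcal G_{\mathbf O})$.

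Let $F_i(u,r)=f_i(ur)$ and
$$I=\{(u,r)\in\mathbb C^N\times T^\circ: ur\in B\}\cong B\times T^\circ.$$
The $F_i$ define $I$ locally, with independent differentials. By Lemma 1, the projection $\pi:I\to\mathbb C^N$ has dense image in $V$. By generic smoothness, choose $(u_0,r_0)\in I$ such that $V$ is smooth at $u_0$ and $\pi:I\to V$ is a submersion at $(u_0,r_0)$.

*Step 2: solving for the weight.* Let $e$ be the rank of the partial differentials $\partial_rF_i$ at this point, and renumber so that the first $e$ are independent. Choose linear forms $L_1,\dots,L_{d-e}$ in $r$, vanishing at $r_0$, whose differentials complete these to a basis of the cotangent space of $T^\circ$. Near $(u_0,r_0)$, the equations
$$F_1=\dots=F_e=L_1=\dots=L_{d-e}=0\tag{1}$$
have a unique solution $r=R(u)$, and $R$ is holomorphic.

The kernel of $d\pi$ has dimension $d-e$, and the $dL_j$ are independent on it. So $(\pi,L):I\to V\times\mathbb C^{d-e}$ is a local isomorphism. Every $u\in V$ near $u_0$ therefore has a nearby lift to $I$ with $L=0$, and this lift must be $(u,R(u))$.

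*Step 3: a hypersurface for each normal direction.* Let $\ell\ne0$ be a linear form vanishing on the tangent space of $V$ at $u_0$. Its pullback vanishes on the tangent space of $I$. Hence some linear combination $F$ of the $F_i$ has $\partial_uF=\ell$ and $\partial_rF=0$ at $(u_0,r_0)$. The function $g(u)=F(u,R(u))$ vanishes on $V$ near $u_0$, and $dg(u_0)=\ell$.

The $d+1$ equations consisting of (1) and $F=0$ have independent differentials at $(u_0,r_0)$. Their zero set in $\mathbb C^N\times T^\circ$ has a unique irreducible component $Y$ through that point, of dimension $N-1$. The projection of $Y$ contains the smooth germ $\{g=0\}$. Its closure is thus a hypersurface $\{h=0\}$, with $h$ an irreducible polynomial. This hypersurface contains an open piece of $V$, and so all of $V$.

Over a generic point of $\{h=0\}$, the fibre in $Y$ is finite, nonempty, and disjoint from the other components. Restricting $u$ to a generic line therefore gives a system on $\mathbb P^1\times T$ with at least $\deg h$ isolated solutions. By Bézout's theorem,
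$$\deg h\le(2H_1+2H_2)^{e+1}H_2^{d-e}=(e+1)2^{e+1}D\le\Delta.$$

*Step 4: independent gradients.* The hypersurface may be singular along $V$, so we pass to derivatives. Apply Step 3 to a basis $\ell_1,\dots,\ell_c$ of the forms vanishing on the tangent space, obtaining $g_j$ and $h_j$. Let $\mu_j\ge1$ be the least order of vanishing of $h_j$ at a point of $V$. All partial derivatives of $h_j$ of order $\mu_j-1$ vanish on $V$.

Choose $u_1\in V$ near $u_0$ at which each $h_j$ has order exactly $\mu_j$ and the $dg_j$ are still independent. Let $\Lambda_j\neq0$ be the Taylor form of degree $\mu_j$ of $h_j$ at $u_1$. Since $g_j$ divides $h_j$ locally, $dg_j(u_1)$ divides $\Lambda_j$.

Suppose that a vector $\xi$ is annihilated by the differentials at $u_1$ of all the derivatives above. Then $\partial_\xi\Lambda_j=0$, so $\Lambda_j$ vanishes on $\ker dg_j(u_1)+\mathbb C\xi$. As $\Lambda_j\ne0$, this forces $dg_j(u_1)\xi=0$ for every $j$. Those differentials therefore span a space of dimension at least $c$.

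Finally, $V$ is a cone and is closed under conjugation. Taking homogeneous components and then real and imaginary parts gives $c$ constraints of degree at most $\Delta$ with independent gradients at $u_1$. Independence is a Zariski-open condition, which completes the proof. ∎

**Proof of Theorem 3.** Let $O_1,O_3$ have values $x,y\in\{\pm1\}$, and let $O_2,O_4$ have values $z,w\in\{0,\dots,k-1\}$. Write
$$u(x,z,y,\cdot)=a_z+b_zx+c_zy+d_zxy,\qquad a_z,b_z,c_z,d_z\in\mathbb R^k.$$
The matrix $(a+bx+cy+dxy)_{x,y}$ has determinant $4(ad-bc)$. By Lemma 1, a positive $u$ has $P_u\in\mathbf M(\mathcal E_k)$ exactly when some positive $r\in\mathbb R^k$ satisfies
$$\langle a_z,r\rangle\langle d_z,r\rangle=\langle b_z,r\rangle\langle c_z,r\rangle\qquad(0\le z<k).\tag{2}$$

Let $e_0,\dots,e_{k-1}$ be the standard basis and $\mathbf 1$ the all-ones vector. Define $u^\circ$ by $a_z=\mathbf 1$ and $d_z=0$ for all $z$, by $b_0=c_0=0$, and by
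$$b_z=(2e_z-e_0)/8,\qquad c_z=(2e_z-3e_0)/8\qquad(z\ge1).$$
Its entries lie in $[1/2,3/2]$. With $\tau=k^{-4}$, the perturbation adds independent normal noise of variance $\tau^2/4$ to every coordinate of these vectors. Part 1 follows from the normal tail bound and the fact that a hypersurface has measure zero.

Write $d_0=\tau g/2$, where $g$ is a standard normal vector. Condition on all the other noise. With probability $1-o(1)$, each of its coordinates is at most $\tau\sqrt k$ in absolute value. The estimates below are uniform over this event.

*Step 1: many solutions of all equations but one.* Put $r=(2,2+t_1,\dots,2+t_{k-1})$ with $t\in[-3/2,3/2]^{k-1}$. Without noise, $\langle b_z,r\rangle=(t_z+1)/4$ and $\langle c_z,r\rangle=(t_z-1)/4$ for $z\ge1$. The conditioned noise changes each inner product by $O(\tau k^{3/2})$, and $\langle a_z,r\rangle=\Theta(k)$. For $z\ge1$, equation (2) thus reads
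$$t_z^2=1+\varepsilon_z(t),$$
where $\varepsilon_z$ is continuous and $\varepsilon_z=O(\tau k^{5/2})=O(k^{-3/2})$.

For each $\sigma\in\{\pm1\}^{k-1}$, Brouwer's theorem gives a fixed point of $t\mapsto(\sigma_z\sqrt{1+\varepsilon_z(t)})_z$. The corresponding weight solves these $k-1$ equations, does not depend on $g$, and satisfies
$$r_\sigma=2\cdot\mathbf 1+(0,\sigma)+O(1/k)$$
in Euclidean norm. The remaining equation, for $z=0$, is $\langle g,r_\sigma\rangle=h_\sigma$, where
$$h_\sigma=\frac{2\langle b_0,r_\sigma\rangle\langle c_0,r_\sigma\rangle}{\tau\langle a_0,r_\sigma\rangle}=O(k^{-2}).$$

*Step 2: one solution nearly satisfies the last equation.* Let $\Sigma$ be the set of $\sigma$ with $\sigma_1=1$ and $\sum_z\sigma_z\in\{0,1\}$. It has at least half as many elements as the largest binomial coefficient of order $k-1$, so $|\Sigma|\ge2^k/(4k)$.

For $\sigma\in\Sigma$, let $r_\sigma^\perp$ be the component of $r_\sigma$ orthogonal to $\mathbf 1$, and let $v_\sigma=r_\sigma^\perp/\|r_\sigma^\perp\|$. Then
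$$\langle\mathbf 1,r_\sigma\rangle=2k+O(1),\qquad\|r_\sigma^\perp\|=\sqrt k+O(k^{-1/2}),\qquad v_\sigma=(0,\sigma)/\sqrt k+O(1/k).$$
Distinct $\sigma,\sigma'\in\Sigma$ agree in one coordinate and differ in another. Hence $\|v_\sigma\pm v_{\sigma'}\|^2\ge1/k$ for large $k$. These two squared norms sum to 4, so
$$1-\langle v_\sigma,v_{\sigma'}\rangle^2=\tfrac14\|v_\sigma-v_{\sigma'}\|^2\|v_\sigma+v_{\sigma'}\|^2\ge\frac1{2k}.\tag{3}$$

Put $\gamma=\langle g,\mathbf 1\rangle/\sqrt k$ and $\xi_\sigma=\langle g,v_\sigma\rangle$. The $\xi_\sigma$ are jointly normal, with unit variances and correlations $\langle v_\sigma,v_{\sigma'}\rangle$, and they are independent of $\gamma$. Fix $L>0$ and condition on a value of $\gamma$ in $[-L,L]$. Then
$$\langle g,r_\sigma\rangle-h_\sigma=\|r_\sigma^\perp\|(\xi_\sigma-\beta_\sigma),\qquad\beta_\sigma=-2\gamma+o(1),$$
uniformly in $\sigma$ and $\gamma$.

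Let $\eta=k^22^{-k}$, and let $J$ count the $\sigma\in\Sigma$ with $|\xi_\sigma-\beta_\sigma|\le\eta$. Each of these events has probability $(1+o(1))\mu$, where $\mu=2\eta e^{-2\gamma^2}/\sqrt{2\pi}$. Since $\eta|\Sigma|\ge k/4$, we have $\mathbb EJ\to\infty$.

A pair with $|\langle\sigma,\sigma'\rangle|\le k^{2/3}$ has correlation $o(1)$, so both events occur with probability $(1+o(1))\mu^2$. For any other distinct pair, (3) bounds the joint density by $\sqrt{2k}/(2\pi)$, so the probability is $O(\sqrt k\,\mu^2)$. By Hoeffding's inequality, there are at most
$$|\Sigma|\,2^ke^{-k^{1/3}/2}\le4ke^{-k^{1/3}/2}|\Sigma|^2$$
such pairs. Therefore $\mathbb EJ^2\le\mathbb EJ+(1+o(1))(\mathbb EJ)^2$, and Chebyshev's inequality gives $\Pr(J=0)=o(1)$. As $L$ is arbitrary, $J\ge1$ with unconditional probability $1-o(1)$.

*Step 3: the nearby member of the model.* Take a $\sigma$ counted by $J$. Since $r_\sigma(0)=2$, changing the coordinate $g_0$ by at most $\sqrt k\,\eta$ makes $\langle g,r_\sigma\rangle=h_\sigma$. The new table $u'$ satisfies all of (2) with weight $r_\sigma$. It has the same total as $u$, and its entries differ from those of $u$ by at most $\tau\sqrt k\,\eta=k^{-3/2}2^{-k}$. Since $u\ge1/4$, the distribution $P'=P_{u'}$ satisfies the bound in part 2. The entries of $r_\sigma$ lie in $[1-o(1),3+o(1)]$, so the selection probabilities $(\min r_\sigma)/r_\sigma$ lie in $[1/4,1]$. The statement about tests follows from Lemma 2. ∎

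**Lemma 3 (Basu and Lerario, 2023, Theorem 1.1, for one polynomial).** *Let $Z\subset\mathbb R^N$ be the zero set of a nonzero polynomial of degree at most $\delta$, and let $u$ be uniform in a ball of radius $s$. If $\varepsilon\le s/((4\delta+1)(N-1))$, then*
$$\Pr(\operatorname{dist}(u,Z)\le\varepsilon)\le16eN\delta\varepsilon/s.$$

For larger $\varepsilon$ the right-hand side exceeds 1, so the bound holds for all $\varepsilon>0$.

**Proof of Theorem 4.** Let $Z$ be the real zero set of the constraint. A standard normal vector in $\mathbb R^N$ has the law of $RU$, where $U$ is uniform in the unit ball and $R^2$ is an independent $\chi^2_{N+2}$ variable. Also $\mathbb ER^{-1}\le(\mathbb ER^{-2})^{1/2}=N^{-1/2}$. Applying Lemma 3 given $R$ yields
$$\Pr(\operatorname{dist}(u,Z)\le\varepsilon)\le44\sqrt N\,\delta\varepsilon/\tau.$$
Choose $\varepsilon=\alpha\tau/(44\sqrt N\delta)$, so that this bound is $\alpha$. The set $Z$ is a cone containing the model. Hence, if $u\in(0,2]^N$ and $\operatorname{dist}(u,Z)>\varepsilon$, the distance from $P_u$ to the model exceeds $\varepsilon/(2N)\ge2(\alpha n)^{-1/2}$.

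Reject when the empirical distribution $\widehat P$ is farther than $(\alpha n)^{-1/2}$ from the model. Under any $P$ we have $\mathbb E\|\widehat P-P\|^2\le1/n$, so $\|\widehat P-P\|\le(\alpha n)^{-1/2}$ with probability at least $1-\alpha$. This gives both the level and the power. ∎

The maximal observed families of both $\mathcal G_m$ and $\mathcal H_m$ are $\{A,B,C\}$, $\{B,C,X_1\}$, the sets $\{X_i,Y_i,W_i\}$, and the sets $\{X_i,Y_i,X_{i+1}\}$. They generate a decomposable hierarchical model, which contains both models under selection. Its positive members are
$$p=p(a,b,c)\,p(x_1\mid b,c)\prod_{i\le m}p(y_i\mid x_i)\,p(w_i\mid x_i,y_i)\prod_{i<m}p(x_{i+1}\mid x_i,y_i).\tag{4}$$
The factors are called the *local tables* of $P$.

Let $\bar x_1(b,c)$, $\bar w_i(x,y)$ and $\bar x_{i+1}(x,y)$ be the conditional means of $X_1$, $W_i$ and $X_{i+1}$ in these tables. By convention, $\bar x_{m+1}(x,y)=3x/4$. Given $t\in[-1,1]^m$, put $s_{m+1}=0$ and, for $i=m,\dots,1$,
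$$M_i(x,y)=p(Y_i=y\mid X_i=x)\,\bigl(1+t_i\bar w_i(x,y)\bigr)\bigl(1+s_{i+1}\bar x_{i+1}(x,y)\bigr),\qquad s_i=\frac{\sum_{x,y}xM_i(x,y)}{\sum_{x,y}M_i(x,y)}.$$
Finally, put $M_0(a,b,c)=p(a,b,c)(1+s_1\bar x_1(b,c))$. All the $M_i$ are positive, and are continuous in $(P,t)$.

**Lemma 4.** *Let $P$ be positive and of the form (4). Then $P\in\mathbf M(\mathcal H_m)$ if and only if, for some $t\in(-1,1)^m$,*
$$\det M_1=\dots=\det M_m=0\quad\text{and the $(A,B)$ margin of $M_0$ has determinant zero.}$$
*If $P$ is in the closure of $\mathbf M(\mathcal H_m)$, these equations hold for some $t\in[-1,1]^m$. The same statements hold for $\mathcal G_m$ with the $(A,C)$ margin.*

*Proof.* Up to scale, the weights are $r=\prod_i(1+t_iw_i)$ with $t\in(-1,1)^m$. The distribution $q\propto pr$ is again of the form (4). Downward induction on $i$ gives
$$\mathbb E_P\Big[\prod_{j\ge i}(1+t_jW_j)\ \Big|\ X_i=x\Big]\ \propto\ \sum_yM_i(x,y)\ \propto\ 1+s_ix.$$
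The local tables of $Q$ are therefore
$$q(a,b,c)\propto M_0,\qquad q(y_i\mid x_i)\propto M_i(x_i,y_i),$$
$$q(w_i\mid\cdot)\propto p(w_i\mid\cdot)(1+t_iw_i),\qquad q(x_i\mid\cdot)\propto p(x_i\mid\cdot)(1+s_ix_i).\tag{5}$$
Now $Q$ is Markov to the observed part of $\mathcal H_m$ exactly when no $q(y_i\mid x_i)$ depends on $x_i$, and $A$ and $B$ are independent. These are the stated equations, so Lemma 1 gives the first claim. The second follows from compactness of $[-1,1]^m$ and continuity. The argument for $\mathcal G_m$ is the same. ∎

Let $\kappa=1/100$, and let $P^\circ$ be the distribution of the form (4) with
$$p(a,b,c)=\frac{1+bc/2+abc/4}{8},\qquad p(y_i\mid x_i)=\frac{1+\kappa^2x_iy_i}{2},$$
$$\bar x_1=\frac{b+c}4,\qquad\bar w_i=\frac{x+y}4,\qquad\bar x_{i+1}=\frac{3x}4.$$

**Lemma 5.** *There is $\rho_0>0$, independent of $m$, with the following property. Let $P$ have the form (4), with every local-table entry within $\rho_0$ of that of $P^\circ$. Then each of $\mathbf M(\mathcal G_m)$ and $\mathbf M(\mathcal H_m)$ contains a $P'$ that differs from $P$ only in the table $p(a,b,c)$ and satisfies $|p'/p-1|\le(4/5)^m$.*

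*Proof.* First take $P=P^\circ$, and write $s=s_{i+1}$ and $t=t_i$. Then
$$2M_i(x,y)=\bigl(1+\kappa^2xy+t(1+\kappa^2)(x+y)/4\bigr)\,(1+3sx/4).$$
The quadratic equation $\det M_i=0$ has the two simple roots $t=\pm4\kappa/(1+\kappa^2)$. At these roots the first factor is $(1\pm\kappa x)(1\pm\kappa y)$, so $s_i=f_\pm(s)$, where
$$f_\pm(s)=\frac{3s/4\pm\kappa}{1\pm3\kappa s/4}.$$
Let $K=[-5\kappa,5\kappa]$ and $J=[-2\kappa,2\kappa]$. Direct substitution gives
$$|t|<1/20,\qquad|f_\pm|<5\kappa,\qquad|f_\pm'|<4/5\qquad\text{on }K,\tag{6}$$
$$f_-(-2\kappa)<-2\kappa,\qquad f_+(-2\kappa)<0<f_-(2\kappa),\qquad f_+(2\kappa)>2\kappa.\tag{7}$$
The $(A,C)$ margin of $M_0$ is $(1+3s_1c/8+s_1ac/16)/4$, whose determinant is $s_1/64$. By symmetry, the $(A,B)$ margin has the same determinant. Each determinant takes opposite signs at the two ends of $J$.

All these inequalities are strict, and simple roots depend smoothly on the coefficients. Each step involves a bounded number of table entries, and the formulas are the same for every $i$. By compactness of $K$, there is thus one $\rho_0>0$, independent of $i$ and $m$, for which they all persist. For $P$ as in the statement, we obtain maps $f_{i,\pm}$ satisfying (6) and (7). For either choice of DAG, we also obtain $s^*\in J$ such that the required margin of $p(a,b,c)(1+s^*\bar x_1)$ has determinant zero.

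By (7), $f_{i,+}(J)\cup f_{i,-}(J)\supseteq J$. Starting from $s_1^*=s^*$, choose successively signs $\sigma_i$ and points $s_{i+1}^*\in J$ with $f_{i,\sigma_i}(s_{i+1}^*)=s_i^*$. Now run the recursion from $s_{m+1}=0$, using the root with sign $\sigma_i$ at step $i$. Every $\det M_i$ is zero, and by (6) every $s_i$ lies in $K$ and
$$|s_1-s^*|\le(4/5)^m|s_{m+1}^*|\le2\kappa(4/5)^m.$$

Define
$$p'\propto p\cdot\frac{1+s^*\bar x_1(b,c)}{1+s_1\bar x_1(b,c)}.$$
Only the table $p(a,b,c)$ changes, so $M_1,\dots,M_m$ and $s_1$ are unaffected. The new $M_0$ is proportional to $p(a,b,c)(1+s^*\bar x_1)$. By Lemma 4, $P'$ lies in the chosen model. The multiplier is within $3\kappa(4/5)^m$ of 1, which gives the required bound after normalisation. ∎

**Proof of Theorem 5.**

*Part 1.* The maximal observed families agree, so the factorisation constraints do. In both DAGs every node is an ancestor of a selection node. Both MAGs are therefore the moral graph restricted to the observed nodes, and the moral graphs coincide.

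*Part 2.* By symmetry, consider $\mathcal G_m$. Fix all parameters except the six belonging to $A$, $B$ and $C$. This fixes every local table of $P_\theta$ except
$$p(a,b,c)\propto q(a,b,c)\lambda(b,c),$$
where $q$ is the population distribution and $\lambda>0$ is the fixed probability of selection given $b,c$.

For any value of $s_{i+1}$ there are $c_1,c_2>0$ with
$$\det M_i=c_1\bigl(1+t_i\bar w_i(1,1)\bigr)\bigl(1+t_i\bar w_i(-1,-1)\bigr)-c_2\bigl(1+t_i\bar w_i(1,-1)\bigr)\bigl(1+t_i\bar w_i(-1,1)\bigr).$$
This vanishes identically in $t_i$ only if $\sum_{x,y}xy\,\bar w_i(x,y)=0$. That equation fails for almost every choice of the fixed parameters, because each $\bar w_i(x,y)$ is strictly increasing in its own parameter $q(W_i=1\mid x,y)$. The equations $\det M_i=0$ then allow at most $2^m$ values of $s_1$, and these do not depend on the six free parameters.

If $P_\theta$ is in the closure of $\mathbf M(\mathcal H_m)$, Lemma 4 shows that, for one of these values, the $(A,B)$ margin of
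$$q(a,b,c)\,\lambda(b,c)\,\bigl(1+s_1\bar x_1(b,c)\bigr)$$
has determinant zero. This is a polynomial equation in the six parameters. It is nontrivial, because it fails when $A$ is uniform and $B=A$. A finite union of such zero sets is null, and Fubini's theorem completes the argument.

*Part 3.* We first show that the local tables of $P_\theta$ are Lipschitz in $\theta\in[1/10,9/10]^{11m+6}$, in the maximum norm, with a constant independent of $m$. Let
$$\lambda_i(x)=\Pr(S_i=\dots=S_m=1\mid X_i=x),\qquad L_i=\log\frac{\lambda_i(1)}{\lambda_i(-1)}.$$
For $i<m$ we have $\lambda_i=\Gamma_i\lambda_{i+1}$, where
$$\Gamma_i(x,x')=\Pr(S_i=1,X_{i+1}=x'\mid X_i=x)\in[1/100,1].$$
Also $\lambda_m$ takes values in $[1/10,9/10]$. Hence $|L_i|\le\log100$ for all $i$.

The derivative of $L_i$ with respect to $L_{i+1}$ is the difference, between $x=1$ and $x=-1$, of
$$\frac{\Gamma_i(x,1)e^{L_{i+1}}}{\Gamma_i(x,1)e^{L_{i+1}}+\Gamma_i(x,-1)}.$$
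Both terms lie in $[\nu,1-\nu]$, where $\nu=1/(1+10^4)$. So the derivative is at most $1-2\nu$ in absolute value. Each step depends smoothly on boundedly many parameters, as does $L_m$. Summing a geometric series shows that the $L_i$ are Lipschitz in $\theta$, uniformly in $i$ and $m$. Each local table of $P_\theta$ is one of finitely many smooth functions of boundedly many parameters and at most one $L_i$. This proves the claim.

Apply Lemma 5 to $P^\circ$ and $\mathcal G_m$, for which $s^*=0$. This gives $P_{\theta^*}\in\mathbf M(\mathcal G_m)$, whose local tables are within $\rho_0/2$ of those of $P^\circ$ once $m\ge m_0$. The population tables of $\theta^*$ are given by (5), and its selection probabilities can be taken to be $0.8/(1+t_iw_i)$. Since $|s_i|,|t_i|\le1/20$, all entries of $\theta^*$ lie in $[0.11,0.89]$. Moreover, $A$ and $C$ are uniform, and
$$q(B=1\mid a,c)=(1+c/2+ac/4)/2.$$
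At $\theta^*$, the two differences displayed in part 3 are therefore $1/2$ and $0$.

Add $3\rho$ to both parameters $q(B=1\mid A=1,c)$, and take the cube of side $\rho$ centred at the result. The second difference is $3\rho$ at the centre and changes by at most $2\rho$ over the cube, so it is at least $\rho$ throughout. The whole cube lies within $4\rho$ of $\theta^*$. For a sufficiently small absolute constant $\rho$, the cube is thus contained in $[1/10,9/10]^{11m+6}$, the first difference is at least $2/5$ on it, and the local tables of every $P_\theta$ are within $\rho_0$ of those of $P^\circ$. Lemma 5, applied to $P_\theta$ and $\mathcal H_m$, provides $P'$. ∎
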